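# What a remote wiretap learns about discrete demand in primal-dual frequency control with generic gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual frequency controllers can be equipped with masking signals, and a unit is commonly regarded as private when some of its messages are not intercepted. We ask what a wiretap elsewhere in the network learns when demand is discrete. We consider a linear power network, an eavesdropper who knows the model, and a step change in demand that is uniformly distributed on $K$ levels per unit. Masks are arbitrary during the transient but settle within $K^{-\sigma}$ of zero, where $\sigma>1$. For every fixed communication graph and set of tapped units, and for almost all link gains, we determine the least achievable leakage to leading order as $K\to\infty$. It is given by a minimum over partitions of the units. Except at finitely many $\sigma$, the minimizing partition is unique. For large $K$ the eavesdropper then recovers its group totals under every such mask, while a suitable mask prevents exact recovery of any other fixed linear function of the demand. In particular, for almost all gains, one link of a 2-connected graph reveals the rational demand changes of all units under every vanishing mask. For one link and uniformly random gains, we also give a non-asymptotic bound on the precision that the eavesdropper needs.

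## Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal V,\ \mathcal T,\ \mathcal U$ | sets of all $N$ units, tapped units and untapped units |
| $\delta,\ p^c,\ n$ | change in uncontrollable demand, power commands, mask |
| $H,\ w,\ L$ | incidence matrix, link gains and Laplacian of the communication graph |
| $P,\ Y$ | hitting matrix of $\mathcal T$, record of the eavesdropper |
| $b(X)$ | number of gateways of a set of units $X$ |
| $C(\sigma),\ \Pi_\sigma$ | leakage exponent, minimizing partition |

## I. Introduction

**Motivation and literature survey:** Primal-dual controllers restore the frequency of a power network and allocate the required power at least cost by exchanging power commands between neighbours [2]. Kasis, Khan, Polycarpou and Timotheou [1] place such a controller at each unit and add a privacy-enhancing signal that vanishes at steady state. They note that an eavesdropper who hears all commands around a unit, and knows that the signal vanishes, may compute that unit's steady-state prosumption. Their Proposition 5 states that privacy is restored once one of these commands is missed.

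Each eavesdropper in [1] is defined relative to its victim. However, the integrator on a communication link responds to changes throughout the network. Moreover, appliances switch between finitely many ratings, so an eavesdropper need not treat demand as an arbitrary real number. This suggests a question. *What does a tap on someone else's link reveal about discrete demand, and how large must the residual of the mask be to prevent it?*

The closest results concern average consensus. Mo and Murray [3] identify the linear functions of real initial values that are necessarily disclosed when noise is inserted without changing the limit. There, and in the continuous-time analysis of [4], an agent is exposed only if the observer hears its whole neighbourhood. If all messages are heard, differential privacy is incompatible with exact convergence [5]. Stronger guarantees are available when neighbours exchange correlated masks in secret [6]–[8]. Distant agents are attacked in [9], using transients of gossip iterations, and lattice methods are applied to secure aggregation with integer-scaled weights in [10]. These works do not determine the leakage of discrete data that survives every transient mask.

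That one accurate real number can encode many integers is the basis of real interference alignment [11] and of single-sample regression [12]. Here the coefficients of the encoding are not independent: they are hitting probabilities, constrained by the graph. Their general position was related to connectivity in [13]. We need their Diophantine properties. A theorem of Breuillard and de Saxcé [14], which builds on [15], reduces these to an optimization over all rational subspaces. Our main step is to solve that optimization for every graph.

**Contribution:** Call a unit of a set $X$ a *gateway* of $X$ if it is tapped or has a neighbour outside $X$, and let $b(X)$ be the number of gateways. We study one demand step in the linear model of [1], with $K$ equiprobable levels per unit and a mask residual of at most $K^{-\sigma}$, $\sigma>1$. For a fixed graph and almost all link gains, we prove the following.

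(i) As $K\to\infty$, the least mutual information between the demand and the intercepted signals is $(C(\sigma)+o(1))\ln K$, where
$$C(\sigma)=\min_{\Pi}\sum_{X\in\Pi}\big[1+\sigma\,(b(X)-1)\big]$$
and $\Pi$ ranges over the partitions of the units.

(ii) Except at finitely many $\sigma$, the minimizing partition identifies what is disclosed for large $K$. Its group totals are always recovered. Exact recovery of any other fixed linear function can be prevented.

(iii) If the graph is 2-connected and the mask vanishes, as in [1], then one link determines the demand change of every unit, provided that these changes are rational.

Thus, for discrete data, the neighbourhood criterion gives way to a criterion on vertex cuts, and redundant communication works against privacy. The restriction on the gains cannot be dropped (Remark 3). We therefore add a non-asymptotic single-link result that tolerates rounding of the gains.

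**Paper structure:** Section II formulates the problem. Section III isolates the quantity that no mask hides. Section IV contains the main results, Section V treats finite precision, and Section VI gives examples. Section VII concludes. The proofs are in the Appendix.

**Notation:** We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $x^*$ for the limit of $x(t)$. Sets used as subscripts select subvectors and submatrices. Mutual information, entropy and differential entropy are $\mathsf I$, $\mathsf H$ and $\mathsf h$, in nats. Connectivity means vertex connectivity, and "almost all" refers to Lebesgue measure. Outside Section V, constants in $O(\cdot)$ may depend on the network and on $\sigma$, but not on $K$.

## II. Problem Formulation

### A. Power network model

We use the model of [1]. The system is at equilibrium until $t=0$, when the uncontrollable demand of the $N$ units changes by $\delta\in\mathbb R^N$. All variables are deviations from that equilibrium, so all states start at zero. Let $J_{jk}=1$ if unit $k$ is at bus $j$, and $J_{jk}=0$ otherwise. With $\hat u=p^c-J^T\omega$, the dynamics are
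$$
\begin{aligned}
\dot p^{o}&=L_B\,\omega, & M\dot\omega&=-J\widetilde s-D\omega-p^{o},\\
\tau_k\dot x_k&=-x_k+m_k\hat u_k, & \widetilde s_k&=\delta_k-x_k-h_k\hat u_k .
\end{aligned}\tag{1}
$$
Here $\omega$ and $p^o$ are the bus frequencies and net outflows, $L_B$ is the susceptance Laplacian of the connected power network, and $\widetilde s$ is the prosumption. The diagonal matrices $M,D$ and the constants $h_k$ are positive. Generators have $\tau_k,m_k>0$, while controllable loads have $m_k=0$ and $x_k\equiv0$.

We put $g_k=m_k+h_k$, $\bar g=\mathbf 1^Tg$ and $\bar D=\operatorname{tr}D$. Under the optimal tuning in [1], $1/g_k$ is the cost coefficient of unit $k$.

### B. Control scheme

The units communicate over a simple connected graph on $\mathcal V=\{1,\dots,N\}$ with incidence matrix $H$. The *Privacy-Preserving scheme* of [1] is
$$\widetilde\Gamma\dot\psi=H^Tp^c,\qquad \Gamma\dot p^c=\widetilde s-H\psi+n, \tag{2}$$
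with positive diagonal $\widetilde\Gamma,\Gamma$. The *gain* of link $f$ is $w_f=1/\widetilde\Gamma_{ff}$, and $L=H\operatorname{diag}(w)H^T$.

**Definition 1.** An *$\epsilon$-mask* is a measurable, locally bounded signal $n$ that converges to a limit with $\|n^*\|_\infty\le\epsilon$. It may be random, and may depend on $\delta$ and on the state.

**Remark 1.** Design Condition 1 of [1] takes $n_k=-\xi_k\dot p^c_k+n^f_k$, with $\xi_k\ge0$ and $|n^f_k|$ bounded by a multiple of the local frequency deviation. When the solution approaches the equilibria, as asserted by [1, Theorem 2], both $n^f$ and $\widetilde s-H\psi$ vanish. By (2), $|\xi_k\dot p^c_k|\le|(\widetilde s-H\psi+n^f)_k|$. These signals are therefore $0$-masks.

### C. Eavesdropper and privacy definitions

**Definition 2.** An eavesdropper *taps* a nonempty set $\mathcal T\subseteq\mathcal V$ if it knows the model (1), (2) and holds the record $Y=(p^c_{\mathcal T}(t))_{t\ge0}$. Tapping a link means tapping its two ends. We write $\mathcal U=\mathcal V\setminus\mathcal T$.

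Every participant in the scheme holds such a record for each of its own links.

**Definition 3.** Let $\delta$ be uniform on $\mathcal D_K=\{0,\frac1K,\dots,\frac{K-1}K\}^N$. The *least leakage* $\mathcal I(K,\epsilon)$ is the infimum of $\mathsf I(\delta;Y)$ over all $\epsilon$-masks.

Complete disclosure corresponds to $N\ln K$. By linearity, translating the set of levels changes nothing.

### D. Problem statement

**Problem 1.** Given the communication graph and $\mathcal T$, determine:

(i) the growth of $\mathcal I(K,K^{-\sigma})$ with $K$;

(ii) the linear functions of $\delta$ that no $K^{-\sigma}$-mask protects;

(iii) the precision that suffices to recover $\delta$ from one link.

## III. The Quantity That No Mask Hides

### A. Equilibrium analysis

Let $R=I+g\mathbf 1^T/\bar D$, which is invertible. The first lemma describes the effect of the residual.

**Lemma 1.** For every $\epsilon$-mask, the solution of (1), (2) converges. Its limit satisfies $p^{c,*}=\lambda\mathbf 1$ for some $\lambda\in\mathbb R$, and
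$$\omega^*=\frac{\mathbf 1^Tn^*}{\bar D}\mathbf 1,\qquad H\psi^*+\lambda g=\delta+Rn^* . \tag{3}$$

**Remark 2.** If the residuals are independent, an almost sure bound $\|\omega^*\|_\infty\le\epsilon/\bar D$ confines each of them to an interval of length $2\epsilon$. Hence $\epsilon$ measures the regulation accuracy that uncoordinated units give up. Large residuals that cancel by secret agreement, in the spirit of [6]–[8], lie outside Definition 1 and are not attacked here.

### B. An invariant of the record

Order the tapped units first and define
$$P=\begin{bmatrix}I&-L_{\mathcal T\mathcal U}L_{\mathcal U\mathcal U}^{-1}\end{bmatrix}.$$
Consider the random walk that follows links with probabilities proportional to their gains. Then $P_{ki}$ is the probability that the walk from $i$ first meets $\mathcal T$ at $k$. In particular, $P$ is column stochastic. Moreover,
$$PL=\begin{bmatrix}L_{\rm r}&0\end{bmatrix}, \tag{4}$$
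where $L_{\rm r}$ is the Kron reduction of $L$, whose kernel is spanned by $\mathbf 1$ [17].

**Proposition 1.** Fix $k_0\in\mathcal T$ and put $c_0=N(1+\bar g/\bar D)$. For every $\epsilon$-mask,
$$L_{\rm r}\int_0^tp^c_{\mathcal T}(t')\,dt'+p^c_{k_0}(t)\,Pg\ \longrightarrow\ z:=P(\delta+Rn^*), \tag{5}$$
and $\|z-P\delta\|_1\le c_0\epsilon$.

This is the counterpart for (1), (2) of the disclosed subspace in [3]. The next proposition shows that the rest of the record can be made almost uninformative.

**Proposition 2.** There is a smooth function $\Phi(t)\in\mathbb R^{N\times(2N+1)}$, with rows $\Phi_k$, that tends to zero, depends only on the model, and has the following property. Let $0<\epsilon\le1$, and let unit $k$ use
$$n_k(t)=\nu_k+\Phi_k(t)\zeta_k, \tag{6}$$
where $\nu_k$ is uniform on $[-\epsilon,\epsilon]$, $\zeta_k$ is standard Gaussian, and all draws are independent of each other and of $\delta$. Then, for every $\mathcal T$, and uniformly in $K$ and $\epsilon$,
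$$\mathsf I(\delta;Y)\le \mathsf I(\delta;z)+O(1).$$

We call (6) the *reference mask*. It needs no shared secret and no knowledge of $\mathcal T$. It does use the network model and the time of the step, and it need not satisfy Design Condition 1 of [1]. Its role is to show that our lower bounds are attained.

## IV. Leakage of Discrete Demand

### A. Gateways and partitions

Recall that $b(X)$ counts the units of $X$ that are tapped or have a neighbour outside $X$. Connectivity gives $b(X)\ge1$ for nonempty $X$. For a partition $\Pi$ of $\mathcal V$ into *groups*, let
$$C_\sigma(\Pi)=\sum_{X\in\Pi}\big[1+\sigma(b(X)-1)\big],\qquad C(\sigma)=\min_\Pi C_\sigma(\Pi). \tag{7}$$

A group affects $z$ only through its total demand and through the division of that total among its gateways. The total carries about $\ln K$ nats. Each of the $b(X)-1$ free shares is resolved to within $K^{-\sigma}$, and so carries at most about $\sigma\ln K$ nats.

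The function $C$ is concave and piecewise linear. We call $\sigma>1$ *regular* if it is not one of the finitely many breakpoints.

**Proposition 3.** For regular $\sigma$, the minimizer $\Pi_\sigma$ in (7) is unique, and it is refined as $\sigma$ increases. For $\sigma>N$ it equals $\Pi_\infty$, the partition with fewest groups among those in which each group has one gateway.

### B. Privacy analysis

The first theorem shows that the bottlenecks counted in (7) are the only ones.

**Theorem 1.** Fix the graph, $\mathcal T$ and $\sigma>1$. For almost all link gains,
$$\lim_{K\to\infty}\frac{\mathcal I(K,K^{-\sigma})}{\ln K}=C(\sigma).$$
For all link gains, the reference mask with $\epsilon=K^{-\sigma}$ gives $\mathsf I(\delta;Y)\le C(\sigma)\ln K+O(1)$.

The exponent does not depend on the transmission network, the inertias or the costs. The second theorem says which information is disclosed.

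**Theorem 2.** Fix the graph, $\mathcal T$ and a regular $\sigma$. For almost all link gains:

(i) For all sufficiently large $K$, there is a function of $Y$ that returns $\sum_{k\in X}\delta_k$ for each $X\in\Pi_\sigma$, without error, for every $\delta\in\mathcal D_K$ and every $K^{-\sigma}$-mask.

(ii) Fix $a\in\mathbb R^N$ that is nonconstant on some group of $\Pi_\sigma$. Let $\delta$ be uniform on $\mathcal D_K$, and use the reference mask with $\epsilon=K^{-\sigma}$. Then the largest probability with which an estimator based on $Y$ returns $a^T\delta$ tends to zero as $K\to\infty$.

A unit's demand is thus unavoidably disclosed in full exactly when the unit forms a group by itself. Part (ii) concerns exact recovery and does not exclude partial information.

In well-connected graphs there is a single transition.

**Corollary 1.** If $|\mathcal T|\ge2$ and the graph is $|\mathcal T|$-connected, then, for $\sigma>1$,
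$$C(\sigma)=\min\{N,\ 1+\sigma(|\mathcal T|-1)\}.$$
Below $\sigma=(N-1)/(|\mathcal T|-1)$ we have $\Pi_\sigma=\{\mathcal V\}$. Above it, all groups are singletons.

No graph with the same numbers of units and taps has a larger exponent, since both partitions are always available. We next return to vanishing masks.

**Corollary 2.** For almost all link gains, the following holds. If $\delta$ is known to lie in $\mathbb Q^N$ and $n(t)\to0$, then $Y$ determines the total of $\delta$ over each group of $\Pi_\infty$. If the graph is 2-connected, the record of any one link determines $\delta$.

### C. Discussion

Under a vanishing mask, the change in steady-state prosumption is $\delta-\lambda g$. In a 2-connected graph, Corollary 2 discloses it for every unit, including units none of whose links is tapped. The steady-state protection in [1, Proposition 5] therefore relies on the eavesdropper having to consider a continuum of demands.

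**Remark 3.** The lower bound in Theorem 1 can fail for exceptional gains. For fixed rational gains, $P\delta$ takes $O(K^{|\mathcal T|})$ values, so Proposition 2 gives a leakage of at most $|\mathcal T|\ln K+O(1)$. The constant grows with the common denominator of $P$. Section V shows that, at finite $K$, rounding the gains finely enough gives no protection.

**Remark 4.** The lower bound in Theorem 1, Theorem 2(i) and Corollary 2 use only that $P\delta$ is observed up to $O(\epsilon)$. They also apply to the protocol of [3], with update matrix $I-L$. There, agents transmit $y(i)=x(i)+n(i)$ and set $x(i+1)=(I-L)y(i)$, where $\sum_i n(i)=0$ and $x(i)\to\bar x\mathbf 1$. Summation and (4) give $Px(0)=\bar xP\mathbf 1+\sum_iL_{\rm r}\,y_{\mathcal T}(i)$.

## V. One Link at Finite Precision

The preceding results keep the network fixed as $K$ grows. We now give explicit constants and allow any finite set of candidates, with demand measured in multiples of one quantum.

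**Theorem 3.** Let the graph be 2-connected with degrees at most $d$, and let one link be tapped. Suppose that every unit lies on a cycle of length at most $\ell$ containing that link. Let the gains be independent and uniform on $[1,1+\rho]$, where $0<\rho\le1$, and put
$$\kappa=(2d)^\ell(2\ell)^d(6/\rho)^{\ell+d}.$$
Fix a finite $\mathcal D\subset\mathbb Z^N$, an element $\delta\in\mathcal D$ and $\beta\ge2$. With probability at least $1-|\mathcal D|\,\beta^{\ell+d}e^{1-\beta}$,
$$\|P(\delta'-\delta)\|_1\ge e^{-\beta}/\kappa\qquad\text{for all }\delta'\in\mathcal D\setminus\{\delta\}. \tag{8}$$
The bound (8) is at most halved if each gain is then rounded, within $[1,2]$, by at most $e^{-\beta}/(4N\kappa\Delta)$, where $\Delta$ is the diameter of $\mathcal D$ in the 1-norm.

Under (8), choosing the nearest candidate recovers $\delta$ from any estimate of $P\delta$ with error below $e^{-\beta}/(2\kappa)$. That error may include the residual, measurement errors and the truncation of (5).

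Take $\beta_0=\ln|\mathcal D|+6$ and $\beta=\beta_0+2(\ell+d)\ln(\beta_0+\ell+d)$. Then $\beta\le(\beta_0+\ell+d)^2$, so the failure probability is at most $e^{-5}<0.01$. The number of binary places that suffices is
$$\log_2|\mathcal D|+O\Big((\ell+d)\log\frac{\ell+d+\log|\mathcal D|}{\rho}\Big),$$
with an absolute constant.

If at most $r$ units switch, each by one of $K$ amounts, the first term is $O(r\log(NK))$. Making the gains nearly equal costs the eavesdropper only $O((\ell+d)\log(1/\rho))$ further places. We make no claim about the running time of the decoder.

## VI. Examples

**A ring.** Consider the ring $1,\dots,12$ with $\mathcal T=\{1,3,6\}$. Groups with one gateway are singletons, and a group with two gateways has at most eight units. A partition with $\sum_X(b(X)-1)\ge2$ costs at least $1+2\sigma$. This gives Table I.

| Range | $C(\sigma)$ | Always recovered |
|---|---|---|
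| $1<\sigma<4$ | $1+2\sigma$ | the network total |
| $4<\sigma<7$ | $5+\sigma$ | $\delta_2,\delta_3,\delta_4,\delta_5$ and the total of the rest |
| $\sigma>7$ | $12$ | every $\delta_k$ |

*Table I: Disclosure on the ring, for almost all gains and large $K$.*

In the middle range, the untapped units 2, 4 and 5 are exposed, although the tapped units 1 and 6 can still be protected.

**A backbone with stars.** Suppose that each bus has one hub unit, that the hubs form a 2-connected graph, and that every other unit is linked only to its hub, as in [1, Remark 5]. If a backbone link is tapped, then $\Pi_\infty$ is the partition into buses. Now link each non-hub unit to a second hub, for reliability. The graph becomes 2-connected, and $\Pi_\infty$ splits into singletons.

## VII. Conclusion

We have determined the leading-order leakage of a discrete demand step under masked primal-dual frequency control, for every fixed communication graph and almost all link gains. It is governed by a partition of the units that becomes finer as the mask residual decreases. In this setting, only cut vertices can protect individual units when the mask vanishes. We have not determined the leakage for prescribed gains at finite $K$, or for demand that changes again before the system settles.

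## Appendix

### A. Proofs for Section III

*Proof of Lemma 1.* Use $(p^o,\omega,x,p^c,H\psi)$ as the state, with $p^o$ and $H\psi$ orthogonal to $\mathbf 1$. Let $^+$ denote the pseudoinverse, let sums involving $x_k$ run over generators, and take the standard energy function
$$2V=p^{oT}L_B^+p^o+\omega^TM\omega+\sum_k\frac{\tau_kx_k^2}{m_k}+p^{cT}\Gamma p^c+(H\psi)^TL^+H\psi .$$
For $\delta=n=0$,
$$\dot V=-\omega^TD\omega-\sum_kh_k\hat u_k^2-\sum_kx_k^2/m_k .$$
If $\dot V\equiv0$, then $\omega,p^c,x$ vanish, and (1), (2) give $p^o=H\psi=0$. By LaSalle's principle, the linear system is exponentially stable. Dropping the last two terms of $V$ proves the same for (1) alone with $p^c=0$. Both systems therefore converge under convergent inputs.

In the limit, $\omega^*=\bar\omega\mathbf 1$, $p^{c,*}=\lambda\mathbf 1$ and
$$\widetilde s^*=\delta-(\lambda-\bar\omega)g,\qquad \bar D\bar\omega=-\mathbf 1^T\widetilde s^* . \tag{9}$$
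Also $H\psi^*=\widetilde s^*+n^*$. Since $\mathbf 1^TH=0$, we obtain $\bar D\bar\omega=\mathbf 1^Tn^*$, and (3) follows. ∎

*Proof of Proposition 1.* We have $H\psi(t)=L\int_0^tp^c$. By (4), the left side of (5) equals $P(H\psi+p^c_{k_0}g)$, and its limit follows from (3). Since $P$ is column stochastic, $\|PRn^*\|_1\le\|Rn^*\|_1\le c_0\epsilon$. ∎

*Proof of Proposition 2.* Fix a smooth $\chi$ that is zero near $t=0$ and one for $t\ge1$. For $\alpha=(\lambda,\phi,\nu)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, put
$$\delta^\alpha=L\phi+\lambda g-R\nu,\qquad p^\alpha=\chi\lambda\mathbf 1+\dot\chi\phi .$$
Let $\widetilde s^\alpha$ be the response of (1) to these inputs, and define
$$n^\alpha=\Gamma\dot p^\alpha-\widetilde s^\alpha+\chi L\phi.$$
Since $L\int_0^tp^\alpha=\chi L\phi$, the closed loop with demand $\delta^\alpha$ and mask $n^\alpha$ has $p^c=p^\alpha$. Equations (9) depend only on (1). They give $\bar\omega=\mathbf 1^T\nu/\bar D$ and $\widetilde s^\alpha\to L\phi-\nu$, so $n^\alpha\to\nu$. By linearity, $n^\alpha=\nu+\Phi\alpha$ for a smooth $\Phi$ that tends to zero.

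Given $(\delta,\nu)$, let $\alpha=\alpha(\delta,\nu)$ be the unique parameter with this $\nu$, with $\delta^\alpha=\delta$ and with $\phi_{k_0}=0$. It is linear in $(\delta,\nu)$. By (4), $z=L_{\rm r}\phi_{\mathcal T}+\lambda Pg$. Thus $z$ determines $\lambda=\mathbf 1^Tz/\bar g$, then $\phi_{\mathcal T}$, and hence $p^\alpha_{\mathcal T}$.

The mask (6) can be written as $n_k=n^\alpha_k+\Phi_k(\zeta_k-\alpha)$. By superposition,
$$Y\text{ is a fixed function of }z\text{ and }\zeta'=(\zeta_k-\alpha)_{k\in\mathcal V}. \tag{10}$$
Both $\delta$ and $z$ are functions of $\alpha$. The chain rule and the Gaussian channel bound give
$$\mathsf I(\delta;Y)-\mathsf I(\delta;z)\le\mathsf I(\alpha;\zeta'\mid z)\le\mathsf I(\alpha;\zeta')\le\tfrac N2\,\mathbb E\|\alpha\|^2 .$$
The last quantity is bounded because $\delta$ and $\nu$ are. ∎

### B. From subspaces to partitions

We use the following consequence of Edmonds' matroid intersection theorem.

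**Theorem A** (Lovász [16])**.** For finite families of real vectors $(u_f)$ and $(v_f)$, the maximum over $w$ of the rank of $\sum_fw_fu_fv_f^T$ is
$$\min_F\big(\operatorname{rank}\{v_f:f\in F\}+\operatorname{rank}\{u_f:f\notin F\}\big).$$

The maximum is attained outside a proper algebraic set, and hence at positive $w$.

For a subspace $W\subseteq\mathbb R^N$, define
$$r(W)=\max_{w>0}\dim P(w)W,\qquad \theta_\sigma(W)=\sigma r(W)-\dim W .$$
Let $W_\Pi$ be the space of vectors that sum to zero on each group of $\Pi$.

**Lemma 2.** Let $\sigma>1$. Then $\min_W\theta_\sigma(W)=C(\sigma)-N$. The minimizers are exactly the spaces $W_\Pi$ for which $\Pi$ minimizes (7).

*Proof.* By (4) and a dimension count, the columns of $L$ indexed by $\mathcal U$ form a basis of $\ker P$.

*Step 1: from partitions to subspaces.* Let $\iota(\Pi)$ be the number of units that are not gateways of their group. Since $\dim W_\Pi=N-|\Pi|$,
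$$C_\sigma(\Pi)-N=(\sigma-1)\dim W_\Pi-\sigma\,\iota(\Pi). \tag{11}$$
The column of $L$ at each such unit lies in $W_\Pi\cap\ker P$. Hence $r(W_\Pi)\le\dim W_\Pi-\iota(\Pi)$, and
$$\theta_\sigma(W_\Pi)\le C_\sigma(\Pi)-N. \tag{12}$$

*Step 2: a formula for $r(W)$.* Let $W$ be arbitrary, let $Q$ be a matrix with kernel $W$, and let $H_f$ be column $f$ of $H$. The space $W\cap\ker P$ is isomorphic to the kernel of
$$QL_{\mathcal V\mathcal U}=\sum_fw_f\,(QH_f)\,(H_f)_{\mathcal U}^T .$$
For a set of links $F$, let $c_F$ be the number of components of $(\mathcal V,F)$ that contain no tapped unit, and let $E_F=\operatorname{span}\{H_f:f\notin F\}$. Then
$$\operatorname{rank}\{(H_f)_{\mathcal U}:f\in F\}=|\mathcal U|-c_F,$$
$$\operatorname{rank}\{QH_f:f\notin F\}=\dim(W+E_F)-\dim W.$$
Theorem A therefore gives
$$r(W)=\min_F\big[\dim(W+E_F)-c_F\big].$$
Take a minimizing $F$, and write $E=E_F$ and $c=c_F$. Then
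$$
\begin{aligned}
\theta_\sigma(W)&=(\sigma-1)\dim(W+E)+\big[\dim(W+E)-\dim W\big]-\sigma c\\
&\ge(\sigma-1)\dim E-\sigma c,
\end{aligned}\tag{13}
$$
with equality only if $W=E$.

*Step 3: from $F$ to a partition.* Let $S$ be the union of the $c$ untapped components. Let $\Pi$ consist of the components of the graph on $\mathcal V$ formed by all links with an end in $S$. No unit of $S$ is a gateway, so $\iota(\Pi)\ge|S|$.

The space $W_\Pi$ is spanned by the vectors $H_f$ of those links. The ones with $f\in F$ span a space of dimension $|S|-c$, and the others lie in $E$. Thus $\dim W_\Pi\le\dim E+|S|-c$. By (11) and (13),
$$C_\sigma(\Pi)-N\le(\sigma-1)\dim E-\sigma c-(|S|-c)\le\theta_\sigma(W). \tag{14}$$
Together, (12) and (14) give the minimum value and show that optimal partitions yield minimizers.

Conversely, if $W$ is a minimizer, then $\Pi$ is optimal and all these inequalities are equalities. Hence $W=E$, $|S|=c$ and $\dim W_\Pi=\dim E$. Since $|S|=c$, no link of $F$ meets $S$, so $W_\Pi\subseteq E$. Therefore $W=W_\Pi$. ∎

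*Proof of Proposition 3.* Choose gains that attain $r$ simultaneously on $W$, $W'$, their sum and their intersection. This shows that
$$r(W+W')+r(W\cap W')\le r(W)+r(W'). \tag{15}$$
Consequently, the sum of two minimizers of $\theta_\sigma$ is a minimizer.

At a regular $\sigma$, all optimal partitions define the same affine function of $\sigma$, so they have the same number of groups. By Lemma 2, all minimizers have the same dimension. Being closed under sums, they coincide.

Let $W,W'$ be minimizers for $\sigma<\sigma'$, and put $q=\dim(W+W')-\dim W=\dim W'-\dim(W\cap W')$. Minimality and (15) give
$$q/\sigma\le r(W+W')-r(W)\le r(W')-r(W\cap W')\le q/\sigma' .$$
Hence $q=0$ and $W'\subseteq W$, which is the refinement claim.

Finally, the partition into singletons costs $N$. For $\sigma>N$, any group with at least two gateways costs more. ∎

### C. From partitions to lattice points

**Theorem B** (Breuillard and de Saxcé [14, Theorem 3 and §§1.2–1.5])**.** Let $w\mapsto G(w)\in\mathrm{GL}_N(\mathbb R)$ be analytic on a connected open set, and let the Zariski closure of its image be defined over $\overline{\mathbb Q}$. Let $(a_t)$ be a diagonal one-parameter semigroup. Put $\theta(\{0\})=0$ and, for a rational subspace $W$ with basis $v_1,\dots,v_i$,
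$$\theta(W)=\max_w\lim_{t\to\infty}t^{-1}\ln\|a_tG(w)v_1\wedge\dots\wedge a_tG(w)v_i\| .$$
Let $\Lambda_i$ be the slope on $[i-1,i]$ of the lower convex hull of the points $(\dim W,\theta(W))$. Each vertex of the hull comes from a unique $W$. For almost all $w$:

(a) The $i$th successive minimum of $a_tG(w)\mathbb Z^N$ is $e^{(\Lambda_i+o(1))t}$.

(b) Suppose that $W$ gives a vertex, $\dim W=i<N$ and $\gamma<\Lambda_{i+1}$. For large $t$, every $v\in\mathbb Z^N$ with $\|a_tG(w)v\|\le e^{\gamma t}$ lies in $W$.

We apply this to the norm
$$|v|_K=\big\|\big(K^{\sigma-1}Pv,\ K^{-1}v_{\mathcal U}\big)\big\| .$$
Since $v_{\mathcal T}=Pv-P_{\mathcal T\mathcal U}v_{\mathcal U}$, we have $\|v\|/K=O(|v|_K)$.

**Lemma 3.** Fix $\sigma>1$. For almost all gains and every constant $c_1>0$:

(i) At most $K^{N-C(\sigma)+o(1)}$ integer vectors satisfy $|v|_K\le c_1$.

(ii) If $\sigma$ is regular and $K$ is large, all these vectors lie in $W_{\Pi_\sigma}$.

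(iii) If $\sigma$ is regular, $W_{\Pi_\sigma}$ is spanned by integer vectors with $|v|_K=o(1)$.

*Proof.* Take $G(w)v=(P(w)v,v_{\mathcal U})$. This matrix is unipotent, and its entries are rational functions of $w$ over $\mathbb Q$. The Zariski closure of its image is therefore defined over $\mathbb Q$. Take
$$a_t=\operatorname{diag}\big(e^{(\sigma-1)t}I_{\mathcal T},\ e^{-t}I_{\mathcal U}\big),\qquad t=\ln K,$$
so that $\|a_tG(w)v\|=|v|_K$.

The volume of $G(w)W$ grows at the rate
$$(\sigma-1)\dim PW-\dim(W\cap\ker P)=\sigma\dim PW-\dim W.$$
Hence $\theta=\theta_\sigma$. The minimizers in Lemma 2 are rational, so the negative slopes $\Lambda_i$ sum to $C(\sigma)-N$.

A lattice with successive minima $\mu_i$ has at most $2^{N-1}\prod_i(1+2c_1/\mu_i)$ points of norm at most $c_1$ [18]. With (a), this proves (i).

For regular $\sigma$, the minimizer $W_{\Pi_\sigma}$ is unique. It therefore gives a vertex of the hull, with only negative slopes before it and only positive slopes after it. Part (b) proves (ii). By (a), the first $\dim W_{\Pi_\sigma}$ minima tend to zero, and (ii) then gives (iii). ∎

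### D. Proofs of the main results

*Proof of Theorem 1.* Put $\epsilon=K^{-\sigma}$.

For the lower bound, the eavesdropper computes $z$ from (5) and lists all $\delta'\in\mathcal D_K$ with $\|P\delta'-z\|_1\le c_0\epsilon$. The list contains $\delta$. For each listed $\delta'$, the integer vector $v=K(\delta'-\delta)$ satisfies
$$|v|_K\le2c_0+\sqrt N. \tag{16}$$
By Lemma 3(i), $\mathsf H(\delta\mid Y)\le(N-C(\sigma)+o(1))\ln K$, uniformly over masks. Subtracting from $\mathsf H(\delta)=N\ln K$ gives the bound.

For the upper bound, fix any gains and an optimal partition $\Pi$. A walk from $i\in X$ visits a gateway of $X$ no later than it meets $\mathcal T$, and before it leaves $X$. Column $P_i$ is therefore a convex combination of the columns at the gateways of $X$.

Given $\sum_{i\in X}\delta_i$, which takes $O(K)$ values, the vector $\sum_{i\in X}\delta_iP_i$ thus lies in a bounded polytope of dimension at most $b(X)-1$. Hence $P\mathcal D_K$ is covered by
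$$O\Big(\prod_{X\in\Pi}K\epsilon^{-(b(X)-1)}\Big)=O\big(K^{C(\sigma)}\big)$$
balls of radius $\epsilon$.

Under the reference mask, $z=P\delta+PR\nu$. Bounding the volume of its support gives
$$\mathsf h(z)\le C(\sigma)\ln K+|\mathcal T|\ln\epsilon+O(1).$$
Since $PR$ is onto, $\mathsf h(z\mid\delta)=|\mathcal T|\ln\epsilon+O(1)$. Thus $\mathsf I(\delta;z)\le C(\sigma)\ln K+O(1)$, and Proposition 2 completes the proof. ∎

*Proof of Theorem 2.* (i) By (16) and Lemma 3(ii), all listed vectors have the same group totals.

(ii) The vector $a$ is not orthogonal to $W_{\Pi_\sigma}$. By Lemma 3(iii), there are integer vectors $v=v(K)$ with $a^Tv\ne0$ and $|v|_K\to0$. Put $y=v/K$. Then $\|y\|\to0$ and $\|Py\|=o(\epsilon)$. Choose $\nu'$ with $PR\nu'=-Py$ and $\|\nu'\|=o(\epsilon)$.

The substitution
$$(\delta,\nu,\zeta_k)\mapsto\big(\delta+y,\ \nu+\nu',\ \zeta_k+\alpha(y,\nu')\big)$$
preserves $z$ and $\zeta'$, and hence $Y$, by (10). It changes the law of $(\nu,\zeta)$ by $o(1)$ in total variation. The laws of $Y$ under $\delta$ and $\delta+y$ are therefore $o(1)$ apart, uniformly in $\delta$.

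Let $\pi(\delta)$ be an estimator's probability of success given $\delta\in K^{-1}\mathbb Z^N$, and fix an integer $m$. The values $a^T(\delta+iy)$, $0\le i<m$, are distinct, so
$$\sum_{i=0}^{m-1}\pi(\delta+iy)\le1+o(1).$$
Translation by $iy$ changes the uniform law on $\mathcal D_K$ by $o(1)$. Averaging gives $\mathbb E\,\pi(\delta)\le1/m+o(1)$, uniformly over estimators, and $m$ is arbitrary. ∎

*Proof of Corollary 1.* Suppose that $X$ contains a unit that is not a gateway. If $b(X)<|\mathcal T|$, then some tapped unit lies outside $X$, and the gateways separate the two units. This contradicts the connectivity assumption. Such a group therefore costs at least $1+\sigma(|\mathcal T|-1)$.

Every other group costs $1+\sigma(|X|-1)\ge|X|$. The two stated values are attained by the singletons and by $\{\mathcal V\}$, and uniqueness follows from Proposition 3. ∎

*Proof of Corollary 2.* Here $z=P\delta$. Two rational vectors with the same $z$ differ by a multiple of an integer vector $v$ with $Pv=0$, so $|v|_K\to0$. Lemma 3(ii) with $\sigma=N+1$ gives $v\in W_{\Pi_\infty}$. The last claim follows from Corollary 1 with $|\mathcal T|=2$, applied to each of the finitely many links. ∎

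### E. Proof of Theorem 3

Let $\mathcal T=\{k,l\}$ and $v=\delta'-\delta\neq0$. If $v_{\mathcal U}=0$, then $\|Pv\|_1\ge1$. Otherwise, choose $j\in\mathcal U$ with $|v_j|\ge1$.

Consider the spanning forests with two trees, one containing $k$ and the other $l$. Weight each forest by the product of its gains. By the all-minors matrix-tree theorem [19], their total weight is $Z=\det L_{\mathcal U\mathcal U}$, and those that join $i$ to $k$ have total weight $ZP_{ki}$. Thus
$$(Pv)_k=A/Z,$$
where $A$ is the weighted sum, over forests, of the total of $v$ on the tree of $k$. The polynomial $A$ is affine in each gain.

*Step 1: a large coefficient.* Delete the tapped link from the cycle through $j$. This leaves a path from $k$ to $l$, with vertex set $S$. Let $F$ consist of the links of this path and all links at $j$, so that $|F|\le\ell+d$. Condition on the gains outside $F$.

Consider the forests whose links in $F$ are exactly the path links, with one of the two path links at $j$ omitted. In these forests $j$ is a leaf, joined to $k$ for one choice of omitted link and to $l$ for the other.

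For either choice, the remaining links form an arbitrary spanning forest of the graph without $j$ in which each tree has exactly one vertex in $S\setminus\{j\}$. Their total weight is $Z_0=\det L'>0$, where $L'$ is the principal submatrix on $\mathcal V\setminus S$ of that graph's Laplacian. An empty determinant is one.

Changing the choice moves only $j$ between the two trees. The two corresponding coefficients of $A$ therefore differ by $v_jZ_0$. One of them has modulus at least $Z_0/2$.

*Step 2: the denominator.* The principal submatrix of $L$ on $\mathcal V\setminus S$ is obtained from $L'$ by increasing at most $d-2$ diagonal entries, each by at most 2. The increase at unit $i$ multiplies the determinant by at most $1+2(L'^{-1})_{ii}$.

Here $(L'^{-1})_{ii}$ is the effective resistance from $i$ to $S\setminus\{j\}$ in the graph without $j$. The cycle through $i$ contains a path to $k$ or $l$ that avoids $j$, so this resistance is at most $\ell-2$. Since all diagonal entries of $L$ are at most $2d$, Fischer's determinant inequality gives
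$$Z\le(2d)^{\ell-2}(2\ell)^{d-2}Z_0. \tag{17}$$

*Step 3: anti-concentration.* We use fractional moments, a device familiar from [20]. Let $0<s<1$, let $w$ be uniform on $[1,1+\rho]$, and put $c_s=(6/\rho)^s/(1-s)$. Then
$$\mathbb E|a_1w+a_0|^{-s}\le c_s\max(|a_0|,|a_1|)^{-s}.$$
Indeed, if $|a_0|\le3|a_1|$, direct integration bounds the left side by $|a_1|^{-s}(2/\rho)^s/(1-s)$. Otherwise, $|a_1w+a_0|\ge|a_0|/3$.

Apply this inequality to the gains in $F$ one at a time, each time retaining the part that contains the coefficient from Step 1. This gives
$$\mathbb E|A|^{-s}\le c_s^{\ell+d}(Z_0/2)^{-s}.$$
With $s=1-1/\beta$, Markov's inequality and (17) yield
$$\Pr\big(|(Pv)_k|<e^{-\beta}/\kappa\big)\le e^{-\beta s}(1-s)^{-(\ell+d)}=\beta^{\ell+d}e^{1-\beta}.$$
Removing the conditioning and taking a union bound over $\delta'$ proves (8).

*Step 4: rounding.* Choose a forest with probability proportional to its weight. Then $\partial P_{ki}/\partial\ln w_f$ is the covariance of the events that $i$ is joined to $k$ and that $f$ is present. Its modulus is at most the probability that $f$ is present, and these probabilities sum to $N-2$.

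Changing each gain by at most $\eta$ within $[1,2]$ therefore changes $\|Pv\|_1$ by at most $2N\eta\|v\|_1$. For the stated rounding error, this is at most $e^{-\beta}/(2\kappa)$. ∎
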